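# On the Hardness of Learning Embedded Symmetric Concepts: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded symmetric concept labels an instance according to the number of 1's in a hidden set of variables. Blum, Chalasani, and Jackson proved that, unless RP = NP, essentially the only such concepts that can be PAC-learned with embedded symmetric hypotheses are the constants, conjunction, disjunction, parity, consensus, and their negations. Their hardness proof treats several patterns and positions separately, and then modifies the resulting reduction twice. We prove the full theorem with a single reduction from the same NP-complete problem. It uses one three-line list of examples for every pattern, and its analysis is the same for every embedded symmetric hypothesis.

## 1 Introduction

Thresholds, parities, and monotone monomials all classify an instance by counting the 1's in some set of variables. Concepts of this form are called *embedded symmetric*. The rule that turns the count into a label is the *basis function*, and its choice has a sharp effect on learning. Monomials are learnable in terms of monomials [Val84], whereas Boolean thresholds are not learnable in terms of Boolean thresholds unless RP = NP [KLPV87, PV88].

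The main theorem of Blum, Chalasani, and Jackson [BCJ93] locates the boundary. Concepts with one of ten "simple" kinds of basis function are learnable. A family in which other basis functions occur with at most polynomial gaps is hard to learn, even if the learner may output any embedded symmetric concept. We reprove all of this: Theorems 1, 5, and 6 below are their Theorems 1, 6, and 7.

The original proof is the only earlier one we know of. Later work on these concepts, under the name *symmetric juntas*, concentrates on algorithms for the uniform distribution [MOS04, ST10]. The classifications recently collected and extended by ten Cate [tC26] concern different classes, namely formulas built from a fixed finite set of connectives.

The hardness proof of [BCJ93] reduces from one-in-three 3SAT using three sets of examples. One set forces the exact number of relevant variables, another forces the whole table of the basis function, and a third encodes the clauses. The first and third sets depend on which four-bit pattern occurs in the basis function and on where it occurs. To reach that position, the examples are padded with the same variables that encode the formula.

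Our simplification rests on two observations.

1. *The number of relevant variables and the whole table need not be forced.* We pad with fresh variables that are constant throughout the sample. Whichever of them a hypothesis uses, they only shift its count by a fixed amount. Eight examples then determine the four values of the shifted basis function that matter. As a result, gaps in the family and arbitrary hypotheses need no additional construction.

2. *The patterns need not be distinguished.* Two examples force a clause to contain an odd number of relevant literals, and the same two examples handle a pair of complementary literals. One more example excludes three relevant literals unless the pattern is that of parity.

Several ingredients come from [BCJ93]: the choice of NP-complete problem, the four-bit patterns, the encoding of true literals as relevant variables, and the use of auxiliary variables to raise a count. Each of our clause examples also has a counterpart in some branch of their case analysis. Fixing inputs to constants and exchanging 0 with 1 are standard operations on symmetric functions; see, for instance, [FKOS19, Section 4]. What is new is the combination that makes the branches and the later modifications unnecessary. The only outside result we rely on is the NP-completeness of one-in-three 3SAT.

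## 2 Definitions and Notation

We identify an instance over $N$ Boolean variables with the set of variables that it sets to 1. An *example* is an instance together with a label in $\{0,1\}$, and a *sample* is a finite set of examples. A concept is *consistent* with a sample if it agrees with every label.

Write $[r]=\{0,\ldots,r\}$. A *basis function on $r$ variables* is a map $f:[r]\to\{0,1\}$. The *embedded symmetric concept* with basis $f$ and *relevant set* $R$, where $|R|=r$, is
$$c(A)=f(|A\cap R|).$$
These concepts form the class $C_{sym}$.

The *consensus* function is 1 exactly at the counts $0$ and $r$. A basis function is *simple* if it or its negation is constant, conjunction, disjunction, parity, or consensus. The concepts with a simple basis form the class $C_{simple}$.

A *basis family* $F$ has one basis function $f_r$ on $r$ variables for each $r\ge1$. As in [BCJ93], the table of $f_r$ must be computable in time polynomial in $r$. The concepts with basis in $F$ form the class $C_F$. The family is *polynomially non-simple* if there is a polynomial $q$ such that, for every $r$, some $f_t$ with $r\le t\le q(r)$ is non-simple.

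A learner receives independent examples, drawn from an arbitrary distribution and labeled by an arbitrary target in a class $C$. It *PAC-learns $C$ in terms of $C'$* if, in time polynomial in $N$, $1/\epsilon$, and $1/\delta$, it outputs with probability at least $1-\delta$ a hypothesis in $C'$ of error at most $\epsilon$. Hypotheses may have any representation that can be evaluated in polynomial time. When $C'$ is not mentioned, $C'=C$.

A *clause* of a 3CNF formula is a set of three literals. A *one-in-three assignment* makes exactly one literal of every clause true. Deciding whether a 3CNF formula has such an assignment is NP-complete ([Sch78]; [GJ79, problem LO4]).

## 3 Learning the Simple Concepts

For completeness we begin with the positive half of the characterization. The argument is a condensed form of the one in [BCJ93].

**Theorem 1** *$C_{simple}$ is PAC-learnable.*

**Proof:** There are at most $10\cdot2^N$ simple concepts. By the usual union bound [BEHW87], the probability that one with error above $\epsilon$ is consistent with $m$ random examples is at most $10\cdot2^Ne^{-\epsilon m}$. So it suffices to find a consistent simple concept in polynomial time.

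We try both the given labels and their negations. We may therefore assume that the target is a constant, a parity, a conjunction, a negated disjunction, or a consensus. Constants are checked directly, and a consistent parity is found by solving linear equations modulo 2.

For the other three types, call two variables equivalent if they agree in every positive example. The relevant set of the target lies within one equivalence class $E$. The concept of the same type with relevant set $E$ accepts all the positive examples and rejects every instance that the target rejects. Trying the three types on each of the at most $N$ classes therefore finds a consistent concept. ■

## 4 Hardness of Learning the Non-simple Concepts

We first reduce one-in-three 3SAT to a consistency problem, and then deduce the hardness of learning from the same reduction.

**Definition 2** *For a basis family $F$, the $F$-consistency problem asks whether a given sample is consistent with some concept in $C_F$.*

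### 4.1 Hardness of Consistency

The reduction uses only four consecutive values of the basis function. Condition (1) below describes the six patterns listed in [BCJ93].

**Lemma 3** *If $f:[r]\to\{0,1\}$ is non-simple, then there is a $j$ with $0\le j\le r-3$ for which the values $p_k=f(j+k)$, $k=0,1,2,3$, satisfy*
$$p_1\ne p_2\qquad\text{and}\qquad(p_0,p_1)\ne(p_2,p_3).\tag{1}$$

**Proof:** Say that $f$ *flips* at $i$ if $f(i)\ne f(i+1)$. A function that is constant on $\{1,\ldots,r-1\}$ is, up to negation, a constant, conjunction, disjunction, or consensus. So $f$ flips at some $i$ with $1\le i\le r-2$.

Suppose that no $j$ satisfies (1). For any flip $i$ in this range, taking $j=i-1$ gives $f(i-1)=f(i+1)$ and $f(i)=f(i+2)$. Thus $f$ also flips at $i-1$ and at $i+1$. By induction $f$ flips everywhere, so it is parity or its negation, a contradiction. ■

**Lemma 4** *Given a 3CNF formula $\varphi$ on $n$ variables and the table of a non-simple basis function $f$ on $r\ge2n+3$ variables, one can construct in polynomial time a sample $S$ with the following properties.*

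*(a) If $\varphi$ has a one-in-three assignment, then some concept with basis $f$ is consistent with $S$.*

*(b) If any $h\in C_{sym}$ is consistent with $S$, then $\varphi$ has a one-in-three assignment, which can be read from $2n$ evaluations of $h$.*

**Proof:** Take $j$ and $p_0,\ldots,p_3$ from Lemma 3. We may assume that $j\le(r-3)/2$. Otherwise we build the sample for the reversed function $i\mapsto f(r-i)$, which satisfies (1) at position $r-3-j$, and then complement every instance. This preserves (a) and (b), since complementing the inputs of an embedded symmetric concept just reverses its basis function.

The variables of the sample form four disjoint sets: the set $L$ of the $2n$ literals of $\varphi$, a set $Y=\{y_1,y_2,y_3\}$, a set $P$ of $j$ variables that are always 1, and a set $Z$ of $r$ variables that are always 0.

A *group* is either a clause of $\varphi$ or a pair $\{v,\bar v\}$ of complementary literals. For a clause $K$, let $\bar K$ consist of the negations of its literals. For $A\subseteq L\cup Y$, write $A\to k$ for the example with instance $P\cup A$ and label $p_k$. The sample $S$ is
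$$
\begin{array}{ll}
A\to|A| & \text{for each }A\subseteq Y,\\[2pt]
G\to1\quad\text{and}\quad G\cup\{y_1\}\to2\qquad & \text{for each group }G,\\[2pt]
\bar K\to2 & \text{for each clause }K.
\end{array}
$$

To prove (a), let $T$ be the set of true literals in a one-in-three assignment. The set $P\cup Y\cup T$ has $j+3+n\le r$ elements, since both $j$ and $n$ are at most $(r-3)/2$. Add variables of $Z$ to obtain a set $R$ of size $r$. Every example $A\to k$ in the list has $|A\cap R|=k$. So the concept with basis $f$ and relevant set $R$ gives it the label $f(j+k)=p_k$, as required.

To prove (b), let $R$ be the relevant set of $h$, and put $H(A)=h(P\cup A)$ for $A\subseteq L\cup Y$. The value $H(A)$ depends only on $|A\cap R|$. For any distinct $y,y'\in Y$ we have $H(\{y'\})=p_1\ne p_2=H(\{y,y'\})$, so $y\in R$. Hence $Y\subseteq R$, and comparing $A$ with a subset of $Y$ of size $|A\cap R|$ gives
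$$H(A)=p_{|A\cap R|}\qquad\text{whenever }|A\cap R|\le3.\tag{2}$$

Now let $G$ be a group. If $|G\cap R|=0$, then (2) gives $H(G\cup\{y_1\})=p_1$. If $|G\cap R|=2$, it gives $H(G)=p_2$. Both contradict the sample, because $p_1\ne p_2$. So every group meets $R$ in one or three elements. In particular, $R$ contains exactly one literal of each complementary pair, and $R\cap L$ is the set of true literals of an assignment.

Suppose a clause $K$ has three true literals. Then $\bar K$ has none, so (2) and the sample give
$$p_3=H(K)=p_1\qquad\text{and}\qquad p_0=H(\bar K)=p_2,$$
contrary to (1). Thus every clause has exactly one true literal. Finally, by (2), a literal $\ell$ is true exactly when $H(\{y_1,\ell\})=p_2$. ■

**Theorem 5** *For every polynomially non-simple basis family $F$, the $F$-consistency problem is NP-hard.*

**Proof:** Given $\varphi$ on $n$ variables, compute the tables of $f_{2n+3},f_{2n+4},\ldots$ until a non-simple $f_r$ appears. This happens with $r\le q(2n+3)$, so it takes polynomial time. Apply Lemma 4 to $\varphi$ and $f_r$. Since $C_F\subseteq C_{sym}$, the resulting sample is consistent with a concept in $C_F$ if and only if $\varphi$ has a one-in-three assignment. ■

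### 4.2 Learning with Arbitrary Symmetric Hypotheses

Lemma 4(b) already applies to every hypothesis in $C_{sym}$. All that remains is the standard passage from consistency to learning [KLPV87, PV88].

**Theorem 6** *Suppose $RP\ne NP$. If $F$ is a polynomially non-simple basis family, then $C_F$ is not PAC-learnable in terms of $C_{sym}$, and hence not in terms of $C_F$. Moreover, $C_{sym}$ is not PAC-learnable in terms of $C_{sym}$.*

**Proof:** Suppose some algorithm learns $C_F$ in terms of $C_{sym}$. Given $\varphi$, construct $S$ as in the proof of Theorem 5. Run the learner on examples drawn uniformly from $S$, with $\epsilon=1/(2|S|)$ and $\delta=1/4$. Read an assignment from its hypothesis as in Lemma 4(b), and accept if this is a one-in-three assignment for $\varphi$. Reject otherwise, including when the learner or an evaluation exceeds its polynomial time bound.

A formula with no one-in-three assignment is never accepted. If $\varphi$ has one, then by Lemma 4(a) the examples are labeled by a concept in $C_F$. With probability at least $3/4$, the learner then returns an $h\in C_{sym}$ with error less than $1/|S|$. Such an $h$ is consistent with $S$, so by Lemma 4(b) we accept. This places one-in-three 3SAT in RP, giving $RP=NP$.

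For the last assertion, a learner for $C_{sym}$ would learn every $C_F$ in terms of $C_{sym}$. This includes the family in which $f_r(i)=1$ exactly when $i=1$, whose members are non-simple for all $r\ge3$. ■

## 5 Further Research

For a formula with $n$ variables and $m$ clauses, our sample has at most $8+2n+3m$ examples, however large $r$ is. Every instance in it differs from one fixed instance in at most four variables. A learner with unrestricted hypotheses could simply memorize the labels in such a region. The argument therefore says nothing about the question, raised in [BCJ93], of whether $C_{sym}$ is polynomially predictable. An intermediate question is how far the hypothesis class can be enlarged beyond $C_{sym}$ while a reduction this short still applies.

## References

[BCJ93] A. Blum, P. Chalasani, and J. Jackson. On learning embedded symmetric concepts. In *Sixth Annual Conference on Computational Learning Theory*, pages 337–346, 1993.

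[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[FKOS19] M. Ficak, M. Kozik, M. Olšák, and S. Stankiewicz. Dichotomy for symmetric Boolean PCSPs. arXiv:1904.12424, 2019.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[KLPV87] M. Kearns, M. Li, L. Pitt, and L. Valiant. On the learnability of Boolean formulae. In *Nineteenth Annual ACM Symposium on Theory of Computing*, pages 285–295, 1987.

[MOS04] E. Mossel, R. O'Donnell, and R. A. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69(3):421–434, 2004.

[PV88] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[Sch78] T. J. Schaefer. The complexity of satisfiability problems. In *Tenth Annual ACM Symposium on Theory of Computing*, pages 216–226, 1978.

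[ST10] A. Shpilka and A. Tal. On the minimal Fourier degree of symmetric Boolean functions. ECCC Report TR10-178, 2010.

[tC26] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
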